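# ASYMPTOTIC RELATIONS BETWEEN *L*- AND *M*-ESTIMATORS IN LINEAR MODELS OF GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare *L*- and *M*-estimators in a linear model with $n$ observations and $p=o(n)$ parameters. The weight function is trimmed and piecewise Lipschitz, and the error density is positive and locally Lipschitz. Suppose the errors have a finite mean and the initial estimator is an *M*-estimator whose score is monotone and constant in each tail. Then, for every design, the one-step *L*-estimator and the related one-step *M*-estimator differ by a fixed shift of the intercept plus $O_p(p^{1/2}/n+(p/n)^{3/2})$ in the norm defined by the design. For non-negative weights, the initial estimator may be the related *M*-estimator itself. For such weights and for uniformly integrable designs, the iterated *L*-estimator comes within the same distance of the *M*-estimator from any consistent start, with no moment assumption. The one-step bound is attained in a one-way layout. In that example the estimators are asymptotically equivalent if and only if $p^3/n^2\to0$, although the Bahadur representation requires $p^2/n\to0$.

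*Key words and phrases:* Growing dimension, residual empirical distribution, robust regression, Stein's identity, trimmed mean.

## 1. Introduction

Suppose that

$$Y_j=x_j'\theta_0+Z_j,\qquad 1\le j\le n, \tag{1.1}$$

where the errors $Z_j$ are independent with distribution function $F$, and the $n\times p$ matrix $X$ with rows $x_j'$ is non-random and of rank $p$. The first column of $X$ is the vector $\mathbf 1$ of ones and the other columns are centred. We do not assume that $F$ is symmetric, and $p$, $X$ and $\theta_0$ may change with $n$.

Let $h$ be a weight function which has integral one over $(0,1)$ and vanishes near $0$ and $1$. For a distribution function $G$ put

$$T(G)=\int_0^1G^{-1}(u)h(u)\,du,\qquad \psi_G(z)=-\int\{I(z\le y)-G(y)\}h(G(y))\,dy,$$

and write $\psi=\psi_F$. Thus $\psi_G'=h\circ G$ almost everywhere and $\int\psi_G\,dG=0$. Let $G_\theta$ be the empirical distribution function of the residuals $Y_j-x_j'\theta$, let $a_1=(1,0,\dots,0)'$, and define

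$$\Lambda(\theta)=\theta+T(G_\theta)a_1+(X'X)^{-1}\sum_{j=1}^nx_j\psi_{G_\theta}(Y_j-x_j'\theta), \tag{1.2}$$

$$M(\theta)=\theta+(X'X)^{-1}\sum_{j=1}^nx_j\psi(Y_j-x_j'\theta). \tag{1.3}$$

For an initial estimator $\tau_n$, $\Lambda(\tau_n)$ is the type II one-step *L*-estimator of Welsh (1987*b*) without a discrete component. It does not depend on the first coordinate of $\tau_n$. The statistic $M(\tau_n)$ is the one-step *M*-estimator (Bickel (1975)), with $E\psi'(Z_1)=1$ treated as known. The *related M-estimator* $\mu_n$ is a fixed point of $M$. When $h$ is constant on its supporting interval, $T$ is a trimmed mean and $\mu_n$ is Huber's estimator.

For location, the relation between the two classes was studied by Jaeckel (1971) and Jurečková (1986). Jurečková and Welsh (1990, Theorem 6.1) treated regression. For fixed $p$, under a fourth moment condition on the design, they showed that the *L*- and *M*-estimators differ by $O_p(n^{-1})$ apart from a shift of the intercept. Their method is to obtain a Bahadur representation for each estimator and to subtract. Second-order terms for *M*-estimators with fixed $p$ are given by Omelka (2010).

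*M*-estimators with growing $p$ have been studied, under conditions on the design, by Huber (1973), Portnoy (1985), Mammen (1989), Welsh (1989) and He and Shao (2000), among others. Portnoy (1986) and Mammen (1996) found that the empirical distribution of their residuals has a bias of order $p/n$. Chen and Lockhart (2001) treated least squares residuals for arbitrary designs when $p^3\log^2p/n\to0$. We know of no comparison of *L*- and *M*-estimators in growing dimension.

We measure distances by $\|\theta\|=n^{-1/2}|X\theta|$, where $|\cdot|$ is the Euclidean norm. A difference is $o_p(n^{-1/2})$ in this norm exactly when it is negligible for all standardised linear contrasts simultaneously, and this is what we mean by asymptotic equivalence. Put

$$\eta_n=n^{-1/2}+p/n,\qquad \varepsilon_n=(p/n)^{1/2}\eta_n=p^{1/2}/n+(p/n)^{3/2}.$$

Let $p/n\to0$, let $h$ be piecewise Lipschitz, and let $F$ have a positive, locally Lipschitz density. Our main result, Theorem 6.1, is that

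$$\|\Lambda(\tau_n)-M(\tau_n)-T(F)a_1\|=O_p(\varepsilon_n)$$

for *every* sequence of designs, provided that $E|Z_1|<\infty$ and $\tau_n$ is an *M*-estimator whose score is monotone and constant in each tail. If $h\ge0$ we may take $\tau_n=\mu_n$, and then $M(\tau_n)=\mu_n$. Theorem 6.2 gives the same rate for the iterated *L*-estimator from any consistent start and for studentised *M*-estimators. It needs $h\ge0$ and a condition on the design, but no moments. Theorem 6.3 shows that the rate in Theorem 6.1 cannot be improved.

For fixed $p$ the rate is $n^{-1}$, as in Jurečková and Welsh (1990). For growing $p$ it cannot be obtained by subtracting Bahadur representations, because their remainders can be as large as $p/n$ (Theorem 6.3). We compare the two scores directly instead. This requires a bound on the residual empirical distribution which holds for all designs. We derive it from the fact that a convex fit has at most $p$ degrees of freedom, using Stein's (1981) integration by parts and the idea of the second-order Stein formula of Bellec and Zhang (2021).

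Some features of the fixed-$p$ theory are not covered. Jurečková and Welsh allow untrimmed weights, discrete components and densities which are not Lipschitz, and they need only one step from any $n^{1/2}$-consistent start.

Section 2 lists the conditions. Section 3 treats the residuals, Sections 4 and 5 treat one-step and iterated *L*-estimators, and Section 6 contains the main theorems.

## 2. Notation and conditions

Let $V$ be the column space of $X$, let $P$ be the orthogonal projection on $V$, and let $P_0=P-n^{-1}\mathbf 1\mathbf 1'$. The slopes are measured by $\|\theta\|_0=n^{-1/2}|P_0X\theta|$, so that $\|\theta\|^2=\theta_1^2+\|\theta\|_0^2$. Real functions act on vectors coordinatewise. We write $\eta=\eta_n$ and note that

$$n^{-1}\le\varepsilon_n\le\eta^{3/2},\qquad \eta^2\le2\varepsilon_n. \tag{2.1}$$

CONDITION. (F) $F$ has a positive, locally Lipschitz density $f$.

(H) There are $0<u_0<\dots<u_k<1$ such that $h$ is bounded, vanishes outside $[u_0,u_k]$ and is Lipschitz on each $(u_{l-1},u_l)$. Also $\int_0^1 h=1$.

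(S) $\tau_n$ minimises $\sum_j\rho(Y_j-x_j'\theta)$, where $\rho(z)=\int_0^z\chi$. The score $\chi$ is non-decreasing, non-constant, constant near $-\infty$ and near $+\infty$, and satisfies $E\chi(Z_1)=0$. If there are several minimisers, $\tau_n$ is the one with the smallest $|X\theta|$.

(E) $E|Z_1|<\infty$.

(D) $\lim_{s\downarrow0}\limsup_n\kappa_n(s)=0$, where
$$\kappa_n(s)=\sup\Big\{\sum_{j\in S}v_j^2:\ v\in V,\ |v|=1,\ \#S\le sn\Big\}.$$

The weight function may be signed unless we say otherwise. The equation $E\chi(Z_1)=0$ only fixes the meaning of the intercept. Condition (S) covers least absolute deviations, regression quantiles and Huber's estimator. If $h\ge0$ it also covers $\chi=\psi$, and in that case $\mu_n$ denotes the estimator defined by (S).

Condition (D) is used only in Section 5 and Theorem 6.2. It implies $p/n\le\max_jP_{jj}\to0$. For fixed $p$, the design conditions of Jurečková and Welsh give $\kappa_n(s)\le Cs^{1/2}$ by the Cauchy–Schwarz inequality, so they imply (D). For independent standard normal regressors, (D) holds almost surely whenever $p/n\to0$, by the usual singular value bounds and a union bound over $S$.

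Put $y_l=F^{-1}(u_l)$, $J=[y_0-2,y_k+2]$ and $J_1=[y_0-1,y_k+1]$. Let $r=Y-X\tau_n$ and $G_n=G_{\tau_n}$, and define

$$e(y)=|G_n(y)-F(y)|,\qquad W(y)=|P_0I(r\le y)|,\qquad N=\sum_{j=1}^n\min\{(Z_j-r_j)^2,1\}.$$

The letter $C$ denotes positive constants which depend only on $F$, $h$ and $\chi$.

## 3. Residuals from *M*-estimators

In this section Conditions (F) and (S) hold and $n$, $p$ and $X$ are arbitrary. Rescale $\chi$ so that $\chi(\infty)-\chi(-\infty)=1$. Choose $L$ so that $[-L+1,L-1]$ contains $J$ and $\chi$ is constant on either side of this interval.

Let $\mathcal G$ be the class of smooth non-decreasing functions $g$ such that $g'$ is supported in $[-L,L]$ and has integral one. For $g\in\mathcal G$ put $\beta_g(s)=E\{g(Z_1-s)-g(Z_1)\}$ and $\gamma_g=-\beta_g'(0)$. Since $\beta_g'(s)=-\int g'(x)f(x+s)\,dx$, we have

$$C^{-1}\le-\beta_g'(s)\le C,\qquad |\beta_g(s)+\gamma_gs|\le Cs^2\qquad(|s|\le1,\ g\in\mathcal G). \tag{3.1}$$

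We first smooth the fit. For $0<\nu\le1$ let $\phi_\nu$ be a smooth probability density supported in $[-\nu^2,\nu^2]$. Put $c_\nu=E(\chi*\phi_\nu)(Z_1)$, which is $O(\nu^2)$, and $\rho_\nu(z)=(\rho*\phi_\nu)(z)-c_\nu z$. Then $\chi_\nu=\rho_\nu'$ belongs to $\mathcal G$, $E\chi_\nu(Z_1)=0$ and $|\chi_\nu|\le1$. For $z\in\mathbb R^n$ let $\delta^\nu(z)$ minimise

$$\sum_j\rho_\nu(z_j-\delta_j)+\tfrac12\nu|\delta+X\theta_0|^2\quad\text{over }\delta\in V,$$

so that

$$P\chi_\nu(z-\delta^\nu)=\nu(\delta^\nu+X\theta_0). \tag{3.2}$$

The derivative formula in the next proof is familiar; see, for example, Bellec and Shen (2021).

LEMMA 3.1. *As $\nu\to0$, $\delta^\nu(Z)\to X(\tau_n-\theta_0)$ for every $Z$. For each $\nu$ the map $\delta^\nu$ is smooth and Lipschitz, and $A_{ij}=\partial\delta_i^\nu/\partial z_j$ satisfies*

$$0\le A_{jj}\le1,\qquad\sum_jA_{jj}\le p,\qquad A_{ij}A_{ji}\ge0,\qquad\sum_{i,j}A_{ij}A_{ji}\le p.$$

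*Moreover, $A_{jj}=0$ if $|z_j-\delta_j^\nu|>L$.*

PROOF. Fix $Z$. Put $R(v)=\sum_j\rho(Y_j-v_j)$, $v^*=X\tau_n$ and $v_\nu=\delta^\nu(Z)+X\theta_0$. Since $|\rho_\nu(z)-\rho(z)|\le C\nu^2(1+|z|)$,

$$0\le R(v_\nu)-R(v^*)\le\tfrac12\nu(|v^*|^2-|v_\nu|^2)+O(\nu^2)(1+|v_\nu|).$$

Hence $\limsup|v_\nu|\le|v^*|$ and $R(v_\nu)\to R(v^*)$. Every limit point of $v_\nu$ is therefore the minimiser of least norm, which is $v^*$.

Let the columns of $U$ be an orthonormal basis of $V$, and let $D=\operatorname{diag}\chi_\nu'(z-\delta^\nu)$. The implicit function theorem applied to (3.2) gives $A=BD$, where $B=U(U'DU+\nu I)^{-1}U'$. This is bounded for fixed $\nu$. The symmetric matrix $\Pi=D^{1/2}BD^{1/2}$ has rank at most $p$ and eigenvalues in $[0,1]$. The assertions follow from $A_{jj}=\Pi_{jj}$ and $A_{ij}A_{ji}=\Pi_{ij}^2$. □

LEMMA 3.2. *If Condition (E) holds, then $EN\le Cp$, where $C$ does not depend on the design.*

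PROOF. Fix $\nu$, $j$ and all errors other than $Z_j$, and write $\delta(z)$ for $\delta_j^\nu$ as a function of $z=z_j$. Then $0\le\delta'\le1$. With expectations taken over $Z_j$, we claim that

$$E\min\{\delta(Z_j)^2,1\}\le C_1\Phi+C_2E\delta'(Z_j),\qquad \Phi=-E\{\chi_\nu(Z_j-\delta(Z_j))\delta(Z_j)\}. \tag{3.3}$$

Let $\Gamma(z,s)=s\{\chi_\nu(z)-\chi_\nu(z-s)\}$. This is non-negative, and it is non-decreasing in $|s|$ on either side of zero. By (3.1), $E\Gamma(Z_j,s)\ge C^{-1}\min(s^2,1)$ for fixed $s$. Put $s_0=\delta(0)$. Since $E\chi_\nu(Z_j)=0$,

$$\Phi=E\Gamma(Z_j,\delta(Z_j))-\Theta,\qquad \Theta=E[\chi_\nu(Z_j)\{\delta(Z_j)-s_0\}],\qquad|\Theta|\le E|Z_1|.$$

Choose $B_0\ge2L+1$ so that $B_0\Pr(L\le\pm Z_1\le L+1)\ge1+E|Z_1|$ for both signs.

If $s_0\ge B_0$, then for $z\in[L,L+1]$ we have $\delta(z)\ge B_0$ and $z-\delta(z)\le-L$, so $\Gamma(z,\delta(z))\ge B_0$. Hence $\Phi\ge1$, and (3.3) holds for any $C_1\ge1$. The case $s_0\le-B_0$ is symmetric.

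Now let $|s_0|<B_0$. Put $B_1=B_0+L+1$ and $w=\delta(B_1)-\delta(-B_1)$. By (F), $w\le CE\delta'(Z_j)$. It suffices to show that

$$|\Theta|\le Cw,\qquad E\min\{\delta(Z_j)^2,1\}\le C\{E\Gamma(Z_j,\delta(Z_j))+w\}.$$

Both inequalities are clear if $w\ge1$, so let $w<1$. Then $z-\delta(z)$ exceeds $L$ at $B_1$ and is below $-L$ at $-B_1$. This function is non-decreasing, so by Lemma 3.1 $\delta$ is constant on each side of $[-B_1,B_1]$. Thus $|\delta(z)-s_0|\le w$ for all $z$, and $|\Theta|\le w$. If $|s_0|\le2w$, then $\delta(z)^2\le9w$. Otherwise $\Gamma(z,\delta(z))\ge\Gamma(z,s_0/2)$ and $|\delta(z)|\le3|s_0|/2$, which again gives the second inequality. This proves (3.3).

By (3.2), $-\sum_j\chi_\nu(Z_j-\delta_j^\nu)\delta_j^\nu=-\nu(\delta^\nu+X\theta_0)'\delta^\nu\le\nu|X\theta_0|^2/4$. Take full expectations in (3.3) and sum over $j$ to obtain

$$E\sum_j\min\{(\delta_j^\nu)^2,1\}\le C_1\nu|X\theta_0|^2/4+C_2p.$$

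Now let $\nu\to0$ and apply Fatou's lemma. □

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ which equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Fix also a continuous $b\ge0$, supported in $[-1,1]$, with $Eb(Z_1)=1$. For $g\in\mathcal G$ define

$$q(z,s)=\zeta(s)\{g(z-s)-g(z)-\beta_g(s)b(z)\},$$

and let $q^g$ be the vector with coordinates $q(Z_j,\delta_j^\nu(Z))$. These coordinates are dependent. We bound their joint effect by the device behind the second-order Stein formula (Bellec and Zhang (2021), Sections 2.1 and 2.4).

LEMMA 3.3. *Uniformly in $\nu$ and $g\in\mathcal G$, $E(\mathbf 1'q^g)^2\le C(n+p^2)$ and $E|Pq^g|^2\le Cp$.*

PROOF. Let $Q(z,s)=\int_{-\infty}^zq(x,s)f(x)\,dx$. For each $s$, the function $q(\cdot,s)$ has mean zero under $F$ and vanishes for $|z|\ge L+1$. Hence $Q$ is continuously differentiable and vanishes for $|z|\ge L+1$. Also $|\partial_sQ|\le C$, because $\int g'=1$. It follows that $\omega(z,s)=\partial_sQ(z,s)/f(z)$ is bounded by a constant $C$.

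Put $Q_j=Q(z_j,\delta_j^\nu(z))$, $\omega_j=\omega(z_j,\delta_j^\nu(z))$ and $\partial_j=\partial/\partial z_j$. At $z=Z$,

$$S_j:=\partial_jQ_j/f(Z_j)=q_j^g+\omega_jA_{jj},\qquad|S_j|\le C.$$

Let $i\ne j$ and hold the other coordinates fixed. Then

$$\iint(\partial_iQ_i\,\partial_jQ_j-\partial_jQ_i\,\partial_iQ_j)\,dz_i\,dz_j=0.$$

Indeed, for smooth functions the integrand is $\partial_i(Q_i\partial_jQ_j)-\partial_j(Q_i\partial_iQ_j)$, and both products have compact support in the $(z_i,z_j)$ plane. The continuously differentiable case follows by mollification. Since $\partial_jQ_i=f(z_i)\omega_iA_{ij}$, we conclude that

$$ES_iS_j=E(\omega_i\omega_jA_{ij}A_{ji}).$$

Lemma 3.1 now gives $\sum_{i\ne j}|ES_iS_j|\le Cp$. Therefore $E(\mathbf 1'S)^2\le Cn$ and, as $|P_{ij}|\le1$,

$$E|PS|^2=\sum_{i,j}P_{ij}ES_iS_j\le Cp.$$

Finally, $\sum_j|\omega_jA_{jj}|\le Cp$ and $\sum_j(\omega_jA_{jj})^2\le Cp$. □

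THEOREM 3.1. *Suppose that Conditions (F) and (S) hold. Then for every design and every $y\in J$,*

$$E\{e(y)-CN/n\}_+^2\le C\eta^2,\qquad E\{W(y)-CN^{1/2}\}_+^2\le Cp.$$

PROOF. Write $\delta=\delta^\nu(Z)$, $r^\nu=Z-\delta$, $N_\nu=\sum_j\min(\delta_j^2,1)$ and $\ell_j=\zeta(\delta_j)\delta_jb(Z_j)$. By (3.1) and the definition of $q$, every $g\in\mathcal G$ satisfies

$$g(r_j^\nu)=g(Z_j)+q_j^g-\gamma_g\ell_j+R_j^g,\qquad|R_j^g|\le C\min(\delta_j^2,1). \tag{3.4}$$

Sum (3.4) over $j$, once for $g$ and once for $\chi_\nu$. The quantity $\sum_j\ell_j$ is the same in both sums and can be eliminated, since $\gamma_g/\gamma_{\chi_\nu}\le C$. This gives

$$\Big|\sum_j\{g(r_j^\nu)-Eg(Z_1)\}\Big|\le CN_\nu+C|\mathbf 1'\chi_\nu(r^\nu)|+\Xi,$$

where

$$\Xi=\Big|\sum_j\{g(Z_j)-Eg(Z_1)\}\Big|+|\mathbf 1'q^g|+C|\mathbf 1'\chi_\nu(Z)|+C|\mathbf 1'q^{\chi_\nu}|.$$

By Lemma 3.3, $E\Xi^2\le C(n+p^2)$. By (3.2) and Lemma 3.1, $\mathbf 1'\chi_\nu(r^\nu)\to0$ pointwise as $\nu\to0$.

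Next, $|\ell|^2+|R^g|^2\le CN_\nu$ and $P_0\mathbf 1=0$, so (3.4) also gives

$$|P_0g(r^\nu)|\le CN_\nu^{1/2}+|P_0\{g(Z)-Eg(Z_1)\mathbf 1\}|+|Pq^g|.$$

The last two terms have second moments at most $Cp$.

Let $\nu\to0$, and then let $g$ tend pointwise to $I(\cdot>y)$ within $\mathcal G$. Two applications of Fatou's lemma yield both assertions. □

## 4. Bounds for one-step *L*-estimators

In this section we assume Conditions (F), (H) and (S), together with $p/n\to0$ and $N=O_p(p)$.

LEMMA 4.1. *For $K\ge1$ let $\Omega_K$ be the event that the following hold for $0\le l\le k$:*

(a) $\int_Je^2\le K^2\eta^2$ *and* $\int_JW^2\le K^2p$;

(b) $C^{-1}t\le\pm\{G_n(y_l\pm t)-u_l\}\le Ct$ *for $K\eta\le t\le1$ and both signs;*

(c) $\int_{|y-y_l|\le t}W(y)\,dy\le Kp^{1/2}\eta(t/\eta)^{5/4}$ *for $\eta\le t\le1$.*

*The constant $C$ can be chosen, independently of $K$, so that $\lim_{K\to\infty}\liminf_n\Pr(\Omega_K)=1$.*

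PROOF. By Theorem 3.1, on $J$ we have $e\le CN/n+e_1$ and $W\le CN^{1/2}+W_1$, where $Ee_1(y)^2\le C\eta^2$ and $EW_1(y)^2\le Cp$. Also $N/n=O_p(\eta)$. Markov's inequality gives (a).

Let $f_0=\min_Jf$, and consider the numbers $t_i=2^i\eta\le2$, $i\ge0$. By Chebyshev's inequality, the probability that $e_1(y_l\pm t_i)>f_0t_i/4$ for some $t_i\ge K\eta/2$ is at most $CK^{-2}$. If this does not happen and $CN/n\le f_0K\eta/8$, then $e(y_l\pm t_i)\le f_0t_i/2$ for all these $t_i$. Part (b) follows from the monotonicity of $G_n$.

For (c), the random variable $\sum_i2^{-5i/4}\eta^{-1}\int_{|y-y_l|\le t_i}W_1$ has expectation at most $Cp^{1/2}$. The term $CN^{1/2}$ contributes $O_p(p^{1/2})\,t$ to the integral in (c). □

For $K\eta\le t\le1$, call a distribution function $G$ *$t$-close* if

$$\int_{J_1}(G-F)^2\le t^2\quad\text{and}\quad G(y_l-t)<u_l<G(y_l+t),\quad0\le l\le k.$$

LEMMA 4.2. *On $\Omega_K$, every $t$-close $G$ satisfies*

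$$|P_0(\psi_G-\psi)(r)|\le CKp^{1/2}\eta(t/\eta)^{5/4}, \tag{4.1}$$

$$\int e(y)|h(G(y))-h(F(y))|\,dy\le Ct^2. \tag{4.2}$$

PROOF. If $|y-y_l|\ge t$ for all $l$, then $G(y)$ and $F(y)$ lie strictly on the same side of every $u_l$. By (H),

$$|h(G(y))-h(F(y))|\le C|G(y)-F(y)|I(y\in J_1)+C\sum_lI(|y-y_l|<t). \tag{4.3}$$

Since $P_0$ annihilates constants,

$$P_0(\psi_G-\psi)(r)=-\int P_0I(r\le y)\{h(G(y))-h(F(y))\}\,dy. \tag{4.4}$$

Now (4.1) follows from (4.3), the Cauchy–Schwarz inequality, (a) and (c). By (b) and monotonicity, $e(y)\le Ct$ when $|y-y_l|<t$. Together with (4.3) and (a), this gives (4.2). □

THEOREM 4.1. *Under the assumptions of this section, the vector $\Lambda(\tau_n)-M(\tau_n)-T(F)a_1$ has first coordinate $O_p(\eta^2)$ and seminorm $\|\cdot\|_0$ of order $O_p(\varepsilon_n)$.*

PROOF. On $\Omega_K$, each $G^\xi=F+\xi(G_n-F)$, $0\le\xi\le1$, is $K\eta$-close. The seminorm equals $n^{-1/2}|P_0(\psi_{G_n}-\psi)(r)|$, so (4.1) gives the second assertion.

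Since $\sum_j\psi_{G_n}(r_j)=0$, the first coordinate is $T(G_n)-T(F)-n^{-1}\sum_j\psi(r_j)$. With $H(u)=\int_0^uh$, we have

$$T(G_n)-T(F)=-\int\{H(G_n)-H(F)\}\,dy,\qquad n^{-1}\sum_j\psi(r_j)=-\int(G_n-F)h(F)\,dy.$$

The first coordinate therefore equals

$$-\int_0^1\!\int(G_n-F)\{h(G^\xi)-h(F)\}\,dy\,d\xi,$$

and (4.2) bounds it by $CK^2\eta^2$. □

## 5. Bounds for iterated *L*-estimators

In this section we assume Conditions (F), (H) and (D), and that $h\ge0$. We take $\chi=\psi$, so that $r=Y-X\mu_n$ and $P\psi(r)=0$. Condition (E) is not assumed.

We use the contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12). If $\epsilon_j$ are independent symmetric signs, and $\varphi_j$ are $c$-Lipschitz functions vanishing at zero, then

$$E\sup_v\Big|\sum_j\epsilon_j\varphi_j(v_j)\Big|\le2c\,E\sup_v\Big|\sum_j\epsilon_jv_j\Big|$$

for $v$ ranging over any bounded set.

LEMMA 5.1. *There is a constant $x_1\in(0,1)$ such that, with probability tending to one,*

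$$|d+P\{\psi_G(Z-\delta-d)-\psi_G(Z-\delta)\}|\le|d|/4 \tag{5.1}$$

*for all distribution functions $G$ with $\sup|G-F|\le x_1$, and all $\delta\in\mathbb R^n$ and $d\in V$ with $|\delta|,|d|\le x_1n^{1/2}$.*

PROOF. The left side is $|P(I-D)Pd|$, where $D$ is diagonal and $D_j$ is the average of $h\circ G$ between $Z_j-\delta_j-d_j$ and $Z_j-\delta_j$. Let $D^0$ be diagonal with entries $D_j^0=h(F(Z_j))$. These are independent and bounded, with mean one.

The operator norm of $P(D^0-I)P$ is the supremum of $|\sum_j(D_j^0-1)v_j^2|$ over unit vectors $v\in V$. Fix $s>0$. At most $sn$ of the $v_j^2$ exceed $1/(sn)$, so truncating them at this level changes the sum by at most $C\kappa_n(s)$. The map $x\mapsto\min\{x^2,1/(sn)\}$ has Lipschitz constant $2(sn)^{-1/2}$. By symmetrisation and the contraction inequality, the truncated supremum has expectation at most $C\{p/(sn)\}^{1/2}$. Letting $n\to\infty$ and then $s\to0$ shows that the operator norm tends to zero in probability.

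Now fix $w>0$. All but $4x_1n$ indices satisfy $|\delta_j|+|d_j|\le x_1^{1/2}$. If $x_1$ is small enough, then $4x_1\le w$, and for these indices $|G(y)-F(Z_j)|\le w$ on the interval defining $D_j$. With probability tending to one, at most $Cwn$ of the $F(Z_j)$ lie within $w$ of some $u_l$. Thus $|D_j-D_j^0|\le Cw$ for all but $Cwn$ indices.

The operator norm of $P(D-D^0)P$ is therefore at most $Cw+C\kappa_n(Cw)$. This is below $1/8$ for small $w$ and large $n$. □

The following consequence uses the monotonicity argument of Jurečková (1977). Let $G$ and $\delta$ be as in the lemma and work on its event. Let $g$ equal $\psi_G$ plus a constant, and suppose that $|Pg(Z-\delta)|<\frac34x_1n^{1/2}$. Then

$$d\in V,\quad Pg(Z-\delta-d)=0\quad\Longrightarrow\quad|d|\le\tfrac43|Pg(Z-\delta)|. \tag{5.2}$$

Otherwise some $\xi\in(0,1]$ satisfies $\frac43|Pg(Z-\delta)|<|\xi d|\le x_1n^{1/2}$, and (5.1) gives $d'g(Z-\delta-\xi d)<0$. This expression is non-increasing in $\xi$ and vanishes at $\xi=1$, which is a contradiction.

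THEOREM 5.1. *Under the assumptions of this section, $\|\mu_n-\theta_0\|=O_p((p/n)^{1/2})$. Moreover, there are a constant $x_0\in(0,1)$ and random variables $R_n=O_p(\varepsilon_n)$ such that*

$$\|\Lambda(\theta)-\mu_n\|_0\le\tfrac12\|\theta-\mu_n\|_0+R_n\quad\text{whenever }\|\theta-\mu_n\|_0\le x_0.$$

PROOF. Since $E|P\psi(Z)|^2\le Cp$, the first assertion follows from (5.2) with $\delta=0$ and $g=\psi$. In particular $N=O_p(p)$, so Section 4 applies.

Put $x=\|\theta-\mu_n\|_0$, $w=x^{2/3}$ and $d=P_0X(\theta-\mu_n)$. We may suppose that $\theta$ and $\mu_n$ have the same first coordinate, so that $G=G_\theta$ is the empirical distribution function of $r-d$. At most $nw$ of the $|d_j|$ exceed $w$, and hence

$$G_n(y-w)-w\le G(y)\le G_n(y+w)+w. \tag{5.3}$$

The same comparison between $G_n$ and the empirical distribution function of the errors shows that $\sup|G_n-F|\to0$ in probability. Thus, if $x_0\le x_1$ is small enough, then with probability tending to one $\sup|G-F|\le x_1$ for all $\theta$ under consideration.

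On $\Omega_K$, (5.3) and parts (a) and (b) of Lemma 4.1 show that $G$ is $t$-close with $t=C(K\eta+w)$. Here $C$ does not depend on $K$. We can therefore fix $x_0$, independently of $K$, so that $t\le1$ for large $n$.

Because $P_0\psi(r)=0$,

$$P_0X(\Lambda(\theta)-\mu_n)=P_0[d+P\{\psi_G(r-d)-\psi_G(r)\}]+P_0(\psi_G-\psi)(r). \tag{5.4}$$

Apply (5.1) with $\delta=Z-r$ to the first term and (4.1) to the second. With constants $C_K$ which may depend on $K$,

$$\|\Lambda(\theta)-\mu_n\|_0\le\tfrac14x+C_K\varepsilon_n(1+x^{2/3}/\eta)^{5/4}.$$

By (2.1), $x^{2/3}/\eta\le(x/\varepsilon_n)^{2/3}$. The last term is thus at most $C_K\varepsilon_n\{1+(x/\varepsilon_n)^{5/6}\}$, which by Young's inequality is at most $\frac14x+C_K\varepsilon_n$. This bound is uniform in $\theta$, and Lemma 4.1 completes the proof. □

To allow for a scale statistic, let $\sigma>0$ be a constant and $\sigma_n>0$ a statistic. Let $\mu_n^*$ be any solution of

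$$\sum_jx_j\psi(\sigma(Y_j-x_j'\theta)/\sigma_n)=0. \tag{5.5}$$

This is the studentised form of the related *M*-estimator used by Jurečková and Welsh (1990).

THEOREM 5.2. *Under the assumptions of this section, if $\sigma_n-\sigma=O_p(\eta)$, then*

$$\|\mu_n^*-\mu_n+T(F)(\sigma_n/\sigma-1)a_1\|=O_p(\varepsilon_n).$$

PROOF. Put $\varsigma=\sigma/\sigma_n$ and $g(z)=\psi(\varsigma z)/\varsigma$. Then $g$ differs by a constant from the score $\psi_G$ of $G=F(\varsigma\,\cdot)$, and $\sup|g-\psi|=O_p(\eta)$. Hence $|Pg(r)|=O_p(n^{1/2}\eta)$, and (5.2) gives $\|\mu_n^*-\mu_n\|=O_p(\eta)$.

Write $X(\mu_n^*-\mu_n)=c\mathbf 1+d$ with $d=P_0d$, and now let $G(y)=F(\varsigma(y-c))$. This $G$ is $t$-close for some $t=O_p(\eta)$, and $P_0\psi_G(r-d)=0$. The right side of (5.4) therefore equals $d$. From (5.1) and (4.1) we get $n^{-1/2}|d|=O_p(\varepsilon_n)$.

Since $g$ is Lipschitz, the first coordinates of the two estimating equations give

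$$\int\{g(y-c)-\psi(y)\}\,dG_n(y)=O_p(\varepsilon_n).$$

By integration by parts and (4.2), replacing $G_n$ by $F$ changes this integral by $O_p(\eta^2)$. Finally, by (F),

$$\varsigma\int g(y-c)\,dF(y)=-\int\{F(c+y/\varsigma)-F(y)\}h(F(y))\,dy=-c-(\sigma_n/\sigma-1)T(F)+O_p(\eta^2).$$

As $\int\psi\,dF=0$ and $\eta^2\le2\varepsilon_n$, the result follows. □

## 6. Asymptotic relations

The first relation places no restriction on the design beyond its rank.

THEOREM 6.1. *Suppose that Conditions (F), (H), (S) and (E) hold and that $p/n\to0$. Then for every sequence of designs,*

$$\|\Lambda(\tau_n)-M(\tau_n)-T(F)a_1\|=O_p\big(p^{1/2}/n+(p/n)^{3/2}\big),$$

*and the first coordinate of this difference is $O_p(n^{-1}+p^2/n^2)$. In particular, if $h\ge0$, then*

$$\|\Lambda(\mu_n)-\mu_n-T(F)a_1\|=O_p\big(p^{1/2}/n+(p/n)^{3/2}\big).$$

*These differences are $o_p(n^{-1/2})$ if $p^3/n^2\to0$.*

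PROOF. Lemma 3.2 gives $N=O_p(p)$. Apply Theorem 4.1 and (2.1). For the second display take $\chi=\psi$ and use $M(\mu_n)=\mu_n$. □

The second relation shows that, for regular designs, the agreement does not depend on starting from an *M*-estimator.

THEOREM 6.2. *Suppose that Conditions (F), (H) and (D) hold, that $h\ge0$, and that $\sigma_n-\sigma=O_p(\eta_n)$. Let $\lambda_n^{(0)}$ be any estimator with $\|\lambda_n^{(0)}-\theta_0\|_0\to0$ in probability, and put $\lambda_n^{(i)}=\Lambda(\lambda_n^{(i-1)})$. Then for any solution $\mu_n^*$ of (5.5),*

$$\sup_{i\ge1+2\log n}\|\lambda_n^{(i)}-\mu_n^*-(\sigma_n/\sigma)T(F)a_1\|=O_p\big(p^{1/2}/n+(p/n)^{3/2}\big).$$

PROOF. With probability tending to one, $\|\lambda_n^{(0)}-\mu_n\|_0\le x_0$ and $R_n\le x_0/2$. By Theorem 5.1 the iterates then stay within $x_0$ of $\mu_n$ in this seminorm, and

$$\|\lambda_n^{(i)}-\mu_n\|_0\le2^{-i}+2R_n.$$

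For $i\ge2\log n$ we have $2^{-i}\le n^{-1}\le\varepsilon_n$.

In the notation of the proof of Theorem 5.1, the first coordinate of $\Lambda(\theta)-\mu_n$ is $T(G)$. Ordering two vectors does not increase their $\ell_1$ distance, so

$$|T(G)-T(G_n)|\le Cn^{-1}\sum_j|d_j|\le C\|\theta-\mu_n\|_0.$$

Also $T(G_n)-T(F)=O_p(\eta^2)$ by Theorem 4.1. Hence $\|\lambda_n^{(i)}-\mu_n-T(F)a_1\|=O_p(\varepsilon_n)$, uniformly in $i\ge1+2\log n$. Theorem 5.2 completes the proof. □

The scale affects only the intercept to this order, as it does for fixed $p$. Finally, we show that both terms of the rate in Theorem 6.1 are needed, even for the trimmed mean with symmetric errors and equal leverages.

THEOREM 6.3. *Let $0<\alpha<1/2$, $h_0=(1-2\alpha)^{-1}$ and $h=h_0I_{[\alpha,1-\alpha]}$. Let $F$ be symmetric about zero and satisfy (F) and (E), with $f$ constant near $c=F^{-1}(1-\alpha)$. Let $\theta_0=0$, and let $V$ be the space of a one-way layout with $p\ge3$ cells of size $m=n/p\to\infty$. Then there is a constant $c_0>0$ such that*

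$$\liminf_n\Pr\{\|\Lambda(\mu_n)-\mu_n\|_0\ge c_0\varepsilon_n\}\ge1/4, \tag{6.1}$$

$$\liminf_n\Pr\{\|\mu_n-(X'X)^{-1}X'\psi(Z)\|\ge c_0p/n\}\ge1/4. \tag{6.2}$$

PROOF. Here $\psi(z)=h_0\max\{-c,\min(z,c)\}$. The fitted value in cell $i$ is a Huber location estimator $\hat\mu_i$, and the cells are independent and identically distributed. By Hoeffding's inequality, the probability that the equation for a cell has a root outside $(-t,t)$ is at most $2\exp(-mt^2/C)$ for $0<t\le1$. Also $m^{1/2}\hat\mu_i=m^{-1/2}\sum\psi(Z_j)+o_p(1)$, where the sum is over the cell (Huber (1964)).

Let $F_i$ be the empirical distribution function of the errors in cell $i$, and put

$$\xi_i(y)=m^{1/2}\{F_i(y+\hat\mu_i)-F(y)\},\qquad|y|\le c+1.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality and the tail bound above, $\sup_y|\xi_i(y)|$ has bounded fourth moment. By Donsker's theorem, $\xi_i$ converges weakly to a continuous centred Gaussian process with the covariance function of $I(Z_1\le y)+f(y)\psi(Z_1)$. The covariance matrix at $y=\pm c$ is non-singular, because the two functions of $Z_1$ jump at different points.

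Let $-c+\Delta_-$ and $c+\Delta_+$ be the endpoints of $\{y:\alpha\le G_n(y)\le1-\alpha\}$. Lemmas 3.2 and 4.1 give $\Delta_\pm=O_p(\eta)$. In cell $i$, the vector $P_0I(r\le y)$ takes the value $m^{-1/2}\{\xi_i(y)-\bar\xi(y)\}$, where $\bar\xi$ is the average over cells. The oscillation of $\xi_i$ within $\eta^{1/2}$ of $\pm c$ tends to zero in mean square. Thus (4.4) gives

$$m^{1/2}\|\Lambda(\mu_n)-\mu_n\|_0=h_0(\Delta'\Sigma_n\Delta)^{1/2}+o_p(\eta), \tag{6.3}$$

where $\Delta=(\Delta_+,-\Delta_-)'$ and $\Sigma_n$ is the empirical covariance matrix of the $p$ vectors $(\xi_i(c),\xi_i(-c))$.

Along any subsequence on which $p$ is constant, $p\Sigma_n$ has a non-singular Wishart limit, since $p\ge3$. Along any subsequence on which $p\to\infty$, $\Sigma_n$ converges in probability to a non-singular matrix. Hence the least eigenvalue of $\Sigma_n$ is bounded away from zero in probability. Since $m^{-1/2}\eta=\varepsilon_n$, (6.1) will follow from (6.3) once we find $w>0$ with

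$$\liminf_n\Pr(\Delta_+\le-w\eta)\ge1/3. \tag{6.4}$$

Put $z_n=c-w\eta$, which exceeds $c/2$ for large $n$. Let the first cell contain $Z_1,\dots,Z_m$, and let $\tilde\mu$ be the midpoint of the set of roots of $\sum_{j=2}^m\psi(Z_j-t)=0$. It is symmetric about zero and independent of $Z_1$. If $t=Z_1-z_n\le\tilde\mu+c/(2m)$, then, because $\psi$ is monotone and $h_0$-Lipschitz,

$$\sum_{j=1}^m\psi(Z_j-t)\ge h_0z_n-h_0c/2>0.$$

In that case $\hat\mu_1>t$, that is, $r_1<z_n$. Now $F$ is linear near $c$, and $\tilde\mu$ leaves a fixed neighbourhood of zero with exponentially small probability. Therefore, for large $n$,

$$EG_n(z_n)=\Pr(r_1\le z_n)\ge EF(z_n+\tilde\mu+c/(2m))\ge1-\alpha-f(c)w\eta+cf(c)/(4m).$$

If $w\le c/4$, the right side is at least $1-\alpha-f(c)wn^{-1/2}$.

Moreover,

$$n^{1/2}\{G_n(z_n)-EG_n(z_n)\}=p^{-1/2}\sum_i\{\xi_i(z_n)-E\xi_i(z_n)\}$$

is asymptotically normal, with a positive variance that does not depend on $w$. For constant $p$ this follows from the weak convergence above, and for $p\to\infty$ from Lyapunov's theorem. Hence $\liminf_n\Pr\{G_n(z_n)>1-\alpha\}\ge1/3$ for small $w$. On this event $c+\Delta_+\le z_n$, which proves (6.4) and so (6.1).

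For (6.2), sums are taken over cell $i$. For small $|s|$, the sum $\sum\{\psi'(Z_j-s)-\psi'(Z_j)\}$ has mean zero and variance at most $Cm|s|$. Integrating over $s$ shows that, for each fixed $K$,

$$\sup_{|t|\le Km^{-1/2}}\Big|\sum\{\psi(Z_j-t)-\psi(Z_j)+t\psi'(Z_j)\}\Big|=O_p(m^{-1/4}).$$

Taking $t=\hat\mu_i$ gives

$$m\hat\mu_i-\sum\psi(Z_j)=-\hat\mu_i\sum\{\psi'(Z_j)-1\}+o_p(1).$$

The right side converges in law to a product of two independent non-degenerate normal variables. So there is a constant $c_1>0$ such that, for large $m$, the left side exceeds $c_1$ in absolute value with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ this happens in at least half of the cells. The norm in (6.2) is then at least $c_1/(2^{1/2}m)$. □

In this example $T(F)=0$. By Theorems 6.1 and 6.3, $\|\Lambda(\mu_n)-\mu_n\|=o_p(n^{-1/2})$ if and only if $p^3/n^2\to0$, whereas the Bahadur remainder of $\mu_n$ can be $o_p(n^{-1/2})$ only if $p^2/n\to0$. Thus for $n^{1/2}\ll p\ll n^{2/3}$ the two estimators remain asymptotically equivalent to each other, although neither is equivalent to their common linear approximation. The layout does not satisfy Condition (D) when $p\to\infty$, and we do not claim a lower bound for Theorem 6.2.

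## REFERENCES

Bellec, P. C. and Shen, Y. (2021). Derivatives and residual distribution of regularized *M*-estimators with application to adaptive tuning, arXiv:2107.05143.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference, *Ann. Statist.*, **49**, 1864–1903.

Bickel, P. J. (1975). One-step Huber estimates in the linear model, *J. Amer. Statist. Assoc.*, **70**, 428–433.

Chen, G. and Lockhart, R. A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters, *Ann. Statist.*, **29**, 748–762.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions, *J. Multivariate Anal.*, **73**, 120–135.

Huber, P. J. (1964). Robust estimation of a location parameter, *Ann. Math. Statist.*, **35**, 73–101.

Huber, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo, *Ann. Statist.*, **1**, 799–821.

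Jaeckel, L. A. (1971). Robust estimates of location: Symmetry and asymmetric contamination, *Ann. Math. Statist.*, **42**, 1020–1034.

Jurečková, J. (1977). Asymptotic relations of *M*-estimates and *R*-estimates in linear regression model, *Ann. Statist.*, **5**, 464–472.

Jurečková, J. (1986). Asymptotic representations of *L*-estimators and their relations to *M*-estimators, *Sequential Anal.*, **5**, 317–338.

Jurečková, J. and Welsh, A. H. (1990). Asymptotic relations between *L*- and *M*-estimators in the linear model, *Ann. Inst. Statist. Math.*, **42**, 671–698.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer, Berlin.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap, *Ann. Statist.*, **17**, 382–400.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models, *Ann. Statist.*, **24**, 307–335.

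Omelka, M. (2010). Second-order asymptotic representation of *M*-estimators in a linear model, *IMS Collections*, **7**, 194–203.

Portnoy, S. (1985). Asymptotic behavior of *M* estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation, *Ann. Statist.*, **13**, 1403–1417.

Portnoy, S. (1986). Asymptotic behavior of the empiric distribution of *M*-estimated residuals from a regression model with many parameters, *Ann. Statist.*, **14**, 1152–1170.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, **9**, 1135–1151.

Welsh, A. H. (1987*b*). One-step *L*-estimators for the linear model, *Ann. Statist.*, **15**, 626–641.

Welsh, A. H. (1989). On *M*-processes and *M*-estimation, *Ann. Statist.*, **17**, 337–361.
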